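# Hard-to-easy Beats Easy-to-hard: The Sample Complexity of Multiclass Classifier Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The classifier chain for multiclass classification (CCMC) of Liu, Tsang and Müller (2017) trains one linear SVM per class and appends the scores of earlier classifiers to the input of later ones. Its authors recommend ordering the classes from easy to hard. Since the appended scores are affine in the input, the chain represents the same classifiers as one-vs-rest (OVR). We ask how many examples it needs on problems that OVR learns easily, and which class order makes this number smallest.

For $q$ classes with OVR margin $\gamma$, we determine the worst-case sample complexity of the hard-margin chain up to a constant in the exponent. It is $(1/\gamma)^{\Theta(q)}$ for the easy-to-hard order, in both its greedy and its globally optimal form, and no ordering rule is worse. It is $(1+\frac{1}{\gamma\sqrt q})^{\Theta(q)}$ for the hard-to-easy order and for a random order, and no ordering rule is better. For a fixed small margin, these rates are $e^{\Theta(q)}$ and $e^{\Theta(\sqrt q)}$, whereas OVR needs $O(q\ln^2 q)$ examples. The lower bounds concern the test error of the trained chain itself.

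**Keywords:** Multiclass Classification, Classifier Chain, Class Order, Sample Complexity, Curriculum Learning

## 1. Introduction

The classes of a recognition problem are rarely equally difficult. Among handwritten digits, for example, *zero* is easy to isolate, while *four* and *nine* are often mistaken for each other. It is tempting to learn the easy classes first and let their classifiers assist with the rest.

Liu, Tsang and Müller (2017) turn this idea into the CCMC model, in which each binary SVM receives the original features together with the scores of all preceding SVMs. They give a generalization bound governed by $Q'=\sum_i 1/(\gamma^i)^2$, where $\gamma^i$ is the margin of the $i$-th classifier. Their easy-to-hard paradigm chooses the order that minimizes $Q'$, either exactly or greedily.

Appending features can only enlarge a margin, so $Q'$ suggests that chaining is always safe. However, the appended scores add no new functions. They only change which functions are cheap: a direction used by one classifier costs less for the next, which may then use more of it. We show that this feedback can cause severe overfitting, and that the class order controls how severe it is. Table 1 summarizes the results.

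**Table 1:** Worst-case sample complexity for $q$ classes with OVR margin $\gamma$, for large $q$ and small $\gamma$.

| Method | Sample complexity | For fixed $\gamma$ |
|---|---|---|
| OVR (classical) | $O(q\gamma^{-2}\ln^2(q/\gamma))$ | $O(q\ln^2 q)$ |
| Chain, easy-to-hard order | $(1/\gamma)^{\Theta(q)}$ | $e^{\Theta(q)}$ |
| Chain, worst order | $(1/\gamma)^{\Theta(q)}$ | $e^{\Theta(q)}$ |
| Chain, hard-to-easy or random order | $(1+\frac1{\gamma\sqrt q})^{\Theta(q)}$ | $e^{\Theta(\sqrt q)}$ |
| Chain, best order | $(1+\frac1{\gamma\sqrt q})^{\Theta(q)}$ | $e^{\Theta(\sqrt q)}$ |

The reversal has a simple cause. A class leans heavily on the latest scores only if those scores have just made it much easier. The easy-to-hard rule can select such a class at every step. The hard-to-easy rule can do so only when the difficulty of the hardest remaining class has dropped, and the total available drop is bounded.

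These are worst-case, dimension-free results, and they are compatible with the gains that Liu et al. (2017) observe on particular data sets. They concern chains that pass real-valued scores. Chains that pass thresholded labels are a different model.

Section 2 reviews earlier work and states the questions. Section 3 gives the main theorem and proves the upper bounds, and Section 4 proves the lower bounds. Section 5 describes the resulting algorithms, and Section 6 concludes.

**Notations:** Inputs $\mathbf x\in\mathbb R^d$ satisfy $\|\mathbf x\|\le1$ in the Euclidean norm. Each example belongs to exactly one of $q\ge2$ classes. We write $y(k)=1$ if it belongs to class $k$, and $y(k)=-1$ otherwise. The sample consists of $m$ independent examples $(\mathbf x_r,y_r)$. Throughout, $0<\gamma\le1$ and
$$\eta=\frac1{\gamma\sqrt q}.$$

## 2. Related Work and Problems

### 2.1 Multiclass Classification

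Rifkin and Klautau (2004) argue that a well-tuned OVR is difficult to improve upon, and suggest that an improvement might come from relations among the classes. CCMC was proposed as such an improvement. Daniely et al. (2012) compare several multiclass reductions through their hypothesis classes. A comparison of this kind cannot separate linear CCMC from OVR, because their hypothesis classes coincide. This raises our first question: *on a problem that OVR learns with a good margin, how many examples can the trained chain need?*

### 2.2 Classifier Chains

Read et al. (2009) introduce chains for multi-label classification. Liu and Tsang (2015) and Moura et al. (2018) give generalization bounds for chains that pass labels. Read et al. (2021) survey ordering heuristics. They record both the usual argument for placing easy labels first and an informal argument for the opposite choice.

The closest observation to ours is due to Read and Martino (2019). They point out that a chain of least-squares regressors collapses to a single linear map, so that the earlier predictions are superfluous. For SVMs the same collapse occurs, but the regularizer changes. It becomes a quadratic form built from earlier weight vectors, as in multi-task feature learning (Argyriou et al., 2008). We know of no earlier analysis of the resulting sample complexity.

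### 2.3 Curriculum Learning

Curriculum learning (Bengio et al., 2009) presents easy examples before hard ones. Pentina et al. (2015) order whole tasks by optimizing a generalization bound. In continual linear regression, Tsipory et al. (2025) show that a single pass of greedily chosen, most dissimilar tasks can fail where a random order succeeds. In these task-ordering models, information is transferred through the previous weight vector, whereas CCMC transfers it through features. Our second question is: *which class order gives CCMC the best guarantee, and is it the easy-to-hard order?*

## 3. The Hard-to-easy Learning Paradigm for Multiclass Classification

### 3.1 Classifier Chain with Scores

Let $\zeta_1,\dots,\zeta_q$ be an order of the classes. The $i$-th classifier is
$$h_i(\mathbf x)=\langle\mathbf g_i,\mathbf x\rangle+\sum_{j=1}^{i-1}a_{ij}h_j(\mathbf x)+b_i'. \tag{1}$$
It is the hard-margin SVM with a free intercept on the augmented input. That is, its parameters minimize
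$$\|\mathbf g_i\|^2+\sum_{j=1}^{i-1}a_{ij}^2\quad\text{subject to}\quad y_r(\zeta_i)\,h_i(\mathbf x_r)\ge1\ \text{ for all } r.$$
If all the labels $y_r(\zeta_i)$ are equal, $h_i$ is that constant.

We call the minimum $c_i$ the *cost* of the class. The geometric margin is $\gamma^i=c_i^{-1/2}$, so $Q'=\sum_i c_i$. The chain predicts the class with the highest score. Thus, as in the description of Liu et al. (2017, Section 3.1), the same values $h_j(\mathbf x)$ are appended and compared. OVR trains every classifier as if it came first.

### 3.2 Ordering Rules

An *ordering rule* $\mathcal R$ is any way of choosing the order. It may use the sample, random bits, and even the distribution.

**Definition 1 (Ordering Rules)** *The greedy order always appends a remaining class of least cost, given the classifiers trained so far. A rule is easy-to-hard if its value of $Q'$ never exceeds that of the greedy order. The hard-to-easy rule always appends a remaining class of greatest cost. The random rule chooses a uniformly random order, independently of the sample.*

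Easy-to-hard rules include CCMC-Greedy and the exact minimizer of $Q'$, which Liu et al. (2017) call the globally optimal chain.

**Definition 2 (Sample Complexity)** *A distribution is $\gamma$-separable if for every class $k$ there is a pair $(\mathbf w,b)$ with $\|\mathbf w\|\le1/\gamma$ and $y(k)(\langle\mathbf w,\mathbf x\rangle+b)\ge1$ almost surely. We write $m_{\mathcal R}(q,\gamma)$ for the least $m_0$ with the following property. For every dimension, every $\gamma$-separable distribution and every $m\ge m_0$, the chain ordered by $\mathcal R$ has test error at most $1/10$ with probability at least $9/10$.*

Our main result answers both questions of Section 2.

**Theorem 3** *There are absolute constants $q_0$ and $\kappa_1,\kappa_2>0$ such that the following hold for all $q\ge q_0$ and $\gamma\le10^{-4}$.*

1. *Every ordering rule satisfies $(1+\eta)^{\kappa_1q}\le m_{\mathcal R}(q,\gamma)\le\gamma^{-\kappa_2q}$.*
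2. *Every easy-to-hard rule satisfies $m_{\mathcal R}(q,\gamma)\ge\gamma^{-\kappa_1q}$.*
3. *The hard-to-easy rule and the random rule satisfy $m_{\mathcal R}(q,\gamma)\le(1+\eta)^{\kappa_2q}$.*

We have not optimized the constants. The proof is completed in Section 4.3.

### 3.3 Analysis

Fix a sample from a $\gamma$-separable distribution. By induction on (1), we can write $h_i(\mathbf x)=\langle\mathbf w_i,\mathbf x\rangle+b_i$, where
$$\mathbf w_i=\mathbf g_i+\sum_{j=1}^{i-1}a_{ij}\mathbf w_j. \tag{2}$$
Put $M_i=I+\sum_{j=1}^{i}\mathbf w_j\mathbf w_j^\top$. For a class $k$ and a positive definite matrix $M$, put
$$C_k(M)=\min_{\mathbf w,b}\big\{\mathbf w^\top M^{-1}\mathbf w:\ y_r(k)(\langle\mathbf w,\mathbf x_r\rangle+b)\ge1\text{ for all }r\big\}.$$
The optimal $\mathbf w$ is unique. So is the optimal $b$ when both labels occur.

**Lemma 4** *The following hold for every order.*

*(a) The pair $(\mathbf w_i,b_i)$ attains $C_{\zeta_i}(M_{i-1})$, and $c_i=C_{\zeta_i}(M_{i-1})\le\gamma^{-2}$. Moreover, $\mathbf g_i=M_{i-1}^{-1}\mathbf w_i$ and $a_{ij}=\langle\mathbf w_j,\mathbf g_i\rangle$.*

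*(b) A feasible pair $(\mathbf w,b)$ attains $C_k(M)$ if and only if there are multipliers $\alpha_r\ge0$, supported on tight constraints, such that*
$$M^{-1}\mathbf w=\sum_r\alpha_ry_r(k)\mathbf x_r,\qquad\sum_r\alpha_ry_r(k)=0.$$
*In that case $\sum_r\alpha_r=C_k(M)$.*

*(c) For $1\le s<i$, we have $\sum_{j=s}^{i-1}a_{ij}^2\le C_{\zeta_i}(M_{s-1})-c_i$.*

**Proof** (a) Let $\Phi=[\,I\ \ \mathbf w_1\cdots\mathbf w_{i-1}]$, so that $\Phi\Phi^\top=M_{i-1}$. By (2), $\Phi$ maps the parameters $(\mathbf g_i,a_{i1},\dots,a_{i,i-1})$ to $\mathbf w_i$. The shortest preimage of a vector $\mathbf w$ is $\Phi^\top M_{i-1}^{-1}\mathbf w$, and its squared length is $\mathbf w^\top M_{i-1}^{-1}\mathbf w$. Since the intercept is free, this gives the stated formulas. The bound on $c_i$ follows from $M_{i-1}\succeq I$.

(b) These are the KKT conditions. They imply
$$\mathbf w^\top M^{-1}\mathbf w=\sum_r\alpha_ry_r(k)(\langle\mathbf w,\mathbf x_r\rangle+b)=\sum_r\alpha_r.$$

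(c) By (b), every pair $(\mathbf w,b)$ that is feasible for class $\zeta_i$ satisfies $\langle\mathbf w,\mathbf g_i\rangle\ge c_i$. Hence
$$\mathbf w^\top M_{s-1}^{-1}\mathbf w\ \ge\ 2\langle\mathbf w,\mathbf g_i\rangle-\mathbf g_i^\top M_{s-1}\mathbf g_i\ \ge\ 2c_i-\Big(c_i-\sum_{j=s}^{i-1}a_{ij}^2\Big).$$
Minimizing over feasible pairs proves the claim. ■

Part (c) says that a class can put large coefficients on recent scores only if its cost has recently fallen. The next lemma shows that these recent coefficients control the growth of the weights. Set $a_{i0}=\|\mathbf g_i\|$, so that $c_i=\sum_{j=0}^{i-1}a_{ij}^2$, and put
$$G=1+\sum_{i=1}^q\|\mathbf w_i\|^2.$$

**Lemma 5** *For $\omega\ge0$, let $Z(\omega)=\sum_{i=1}^q\sum_{j=0}^{i-1}a_{ij}^2(1+\omega)^{j-i}$. Then*
$$G\le(1+\omega)^q\big(1+Z(\omega)/q\big)^q.$$

**Proof** Let $\ell_0=1$ and $\ell_i=\|\mathbf w_i\|$. Let $T_i=\sum_{j=0}^i\ell_j^2(1+\omega)^{i-j}$, and let $Z_i$ be the $i$-th inner sum of $Z(\omega)$. By (2) and the Cauchy–Schwarz inequality,
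$$\ell_i^2\le\Big(\sum_{j=0}^{i-1}|a_{ij}|\ell_j\Big)^2\le Z_i\,(1+\omega)T_{i-1}.$$
Therefore
$$T_i=(1+\omega)T_{i-1}+\ell_i^2\le(1+\omega)(1+Z_i)T_{i-1}.$$
Since $T_0=1$ and $G\le T_q$, the claim follows from the AM–GM inequality. ■

**Theorem 6 (Growth of the Weights)** *Every order satisfies $G\le(1+\gamma^{-2})^q$. The hard-to-easy order satisfies $G\le(1+\eta)^{3q}$. A random order satisfies $G\le(1+\eta)^{41q}$ with probability at least $19/20$.*

**Proof** The first claim is Lemma 5 with $\omega=0$, because $Z(0)=Q'\le q\gamma^{-2}$.

In the hard-to-easy order, class $\zeta_i$ was available at every step $s<i$. Hence $C_{\zeta_i}(M_{s-1})\le c_s$. With $c_0=2\gamma^{-2}$, we obtain
$$\sum_{j=s}^{i-1}a_{ij}^2\le c_s-c_i\qquad(0\le s<i\le q). \tag{3}$$
For $s\ge1$ this follows from Lemma 4(c). For $s=0$ it says that $2c_i\le c_0$.

Let $\Delta_j=c_j-c_{j+1}$, which is nonnegative by (3). For each $i$, inequality (3) bounds every tail sum of $(a_{ij}^2)_{0\le j<i}$ by the corresponding tail sum of $(\Delta_j)_{0\le j<i}$. The weights $(1+\eta)^{j-i}$ are positive and increasing in $j$, so they are a nonnegative combination of indicators of tails. Thus
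$$Z(\eta)\le\sum_{j=0}^{q-1}\Delta_j\sum_{i>j}(1+\eta)^{j-i}\le\frac{c_0}{\eta}=2q\eta. \tag{4}$$
Lemma 5 now gives $G\le(1+\eta)^q(1+2\eta)^q\le(1+\eta)^{3q}$.

In a random order, $\zeta_i$ and $\zeta_s$ have the same distribution given $\zeta_1,\dots,\zeta_{s-1}$, and this prefix determines $M_{s-1}$. So $E[C_{\zeta_i}(M_{s-1})]=E[c_s]$, and (3) holds in expectation. Applying the derivation of (4) to the expectations gives $E[Z(\eta)]\le2q\eta$. By Markov's inequality, $Z(\eta)\le40q\eta$ with probability at least $19/20$. Lemma 5 completes the proof. ■

**Remark.** The hard-to-easy rule plays a role like that of complete pivoting in Gaussian elimination, where choosing the largest pivot replaces exponential growth by subexponential growth (Wilkinson, 1961).

To pass from weights to errors, we use the classical margin bound, applied to the vectors $(\mathbf x,1)$.

**Theorem 7 (Bartlett and Shawe-Taylor (1998))** *There is an absolute constant $C$ with the following property. Fix a distribution of inputs in the unit ball with labels $y=\pm1$, and fix $W\ge1$, $m\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $h(\mathbf x)=\langle\mathbf w,\mathbf x\rangle+b$ with $\|\mathbf w\|^2+b^2\le W$ and $y_rh(\mathbf x_r)\ge1$ for all $r$ satisfies*
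$$P\big(yh(\mathbf x)\le0\big)\le\frac Cm\Big(W\ln^2m+\ln\frac1\delta\Big).$$

**Corollary 8** *Let $U\ge q$. Suppose that, on every sample from a $\gamma$-separable distribution, the rule $\mathcal R$ achieves $G\le U$ with probability at least $19/20$. Then $m_{\mathcal R}(q,\gamma)=O(U^4)$. The sample complexity of OVR is $O(q\gamma^{-2}\ln^2(q/\gamma))$.*

**Proof** Every classifier has a tight constraint, so $|b_i|\le1+\|\mathbf w_i\|$. Hence $G\le U$ implies $\|\mathbf w_i\|^2+b_i^2\le3U$. A misclassified example has $y(\zeta_i)h_i(\mathbf x)\le0$ for some $i$.

Apply Theorem 7 to each class with $\delta=1/(20q)$. With probability at least $9/10$, the test error is at most
$$\frac{Cq}{m}\big(3U\ln^2m+\ln(20q)\big).$$
This is below $1/10$ whenever $m$ exceeds a sufficiently large constant times $(qU)^2$, and $(qU)^2\le U^4$. For OVR, the displayed bound holds with $1+\gamma^{-2}$ in place of $U$. ■

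## 4. Lower Bounds for Multiclass Classifier Chains

Large weights alone do not imply a large error. We now construct distributions on which the chain can be solved exactly, and on which the growth of its weights causes misclassification.

### 4.1 A Family of Distributions

Let $\gamma\le10^{-4}$, $B=1/(2\gamma)\ge5000$ and $n=q-4$. There are $n$ *main* classes $1,\dots,n$ and four *auxiliary* classes. The construction depends on an integer $N\ge4$ and on one *profile* for each main class,
$$\psi_k(t)=\max_l\,(\theta_{kl}-\epsilon_{kl}t),\qquad\theta_{kl}\in[\tfrac12,1],\quad\epsilon_{kl}\in[0,\tfrac1{32}].$$
Each profile has finitely many pieces, one of which is the constant $\frac12$.

Take orthonormal vectors $\mathbf v,\mathbf p,\mathbf p'$, $\mathbf e_1,\dots,\mathbf e_n$, $\mathbf f_1,\dots,\mathbf f_n$ and $\boldsymbol\xi_1,\dots,\boldsymbol\xi_N$. The support consists of four kinds of points.

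- The *base points* are $\pm\mathbf p/2$ and $\pm\mathbf p'/2$, one in each auxiliary class. The class of $\mathbf p/2$ is called the *host*.
- The *anchor* $\mathbf z_k=\mathbf e_k/16$ is the only point of main class $k$.
- The *confusers* $\mathbf x_{kl}=\frac12\mathbf p+\frac12\theta_{kl}\mathbf e_k-16\epsilon_{kl}\mathbf v-\frac{16}B\mathbf f_k$ belong to the host.
- The *bulk points* $\mathbf o_\nu=\frac12\mathbf p+\frac1N\mathbf v+\frac12\boldsymbol\xi_\nu$, for $1\le\nu\le N$, also belong to the host.

The first three kinds form the *skeleton*, whose size we denote by $A$. Half of the probability is spread uniformly over the skeleton, and half uniformly over the bulk.

All these points lie in the unit ball. The auxiliary class with base point $\mathbf u/2$ is separated by $4\langle\mathbf u,\mathbf x\rangle-1$. Main class $k$ is separated by $\langle32\mathbf e_k+B\mathbf f_k,\mathbf x\rangle-1$. These weight vectors have norm at most $2B$, so the distribution is $\gamma$-separable.

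The direction $\mathbf v$ helps each main class to reject its confusers, but it is slightly harmful on the bulk. On sampled bulk points, the SVM can cancel the harm through the private coordinates $\boldsymbol\xi_\nu$. Private coordinates are a familiar device for modeling memorization (Wilson et al., 2017; Sagawa et al., 2020). Here the chain amplifies the memorized direction.

Call a sample *complete* if it contains the whole skeleton. If $m\ge2A\ln(10A)$, the sample is complete with probability at least $1-Ae^{-m/(2A)}\ge9/10$. Let $J$ be the set of indices of sampled bulk points, and put
$$\tilde{\mathbf v}=\mathbf v-\frac2N\sum_{\nu\in J}\boldsymbol\xi_\nu,\qquad\sigma=\|\tilde{\mathbf v}\|^2=1+\frac{4|J|}{N^2}\in[1,2].$$
Then $\langle\tilde{\mathbf v},\mathbf o_\nu\rangle$ equals $0$ for $\nu\in J$ and $1/N$ otherwise.

Given an order, let $S_k$ be the set of main classes that precede main class $k$. Define, along the order,
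$$V_k=\frac1\sigma+\frac1{1025}\sum_{j\in S_k}t_j^2,\qquad t_k=\arg\min_t\Big\{\frac{t^2}{V_k}+B^2\psi_k(t)^2\Big\}, \tag{5}$$
and let $F_k$ be the minimum value. The objective is strictly convex, and $\psi_k$ is positive and nonincreasing. Comparison with $t=0$ gives
$$0\le t_k\le B\sqrt{V_k},\qquad\text{and we also have}\qquad V_k\ge\tfrac12. \tag{6}$$
By the optimality of $t_k$, there are convex weights $\pi_l$, supported on the pieces that attain $\psi_k(t_k)$, such that
$$\frac{t_k}{V_k}=B^2\psi_k(t_k)\sum_l\pi_l\epsilon_{kl}. \tag{7}$$

Under one inequality, the chain follows this scalar recursion exactly.

**Lemma 9 (Exact Solution)** *Suppose that the sample is complete and that, in the given order,*
$$\frac{t_k}{V_k}\sum_{j\in S_k}t_j\le\frac{B^2}{16}\qquad\text{for every main class }k. \tag{8}$$

*(a) The auxiliary class with base point $\mathbf u/2$ has classifier $4\langle\mathbf u,\mathbf x\rangle-1$. Its cost is $16/17$ if the class of $-\mathbf u/2$ precedes it, and $16$ otherwise.*

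*(b) Main class $k$ has cost $1024+F_k$, intercept $-1$ and weight vector*
$$\mathbf w^{(k)}=t_k\tilde{\mathbf v}+32\mathbf e_k+\boldsymbol\phi_k,$$
*where $\boldsymbol\phi_k$ is a nonnegative combination of the vectors $\mathbf f_j$ with $j\in S_k\cup\{k\}$.*

Appendix A proves this lemma by exhibiting the KKT multipliers.

**Corollary 10** *Under the assumptions of Lemma 9, the test error is zero if $t_k<2N$ for all $k$. It is at least $1/4$ if $t_k>2N$ for some $k$ and $m\le N/2$.*

**Proof** Every sampled point is classified correctly. On an unsampled bulk point, the host scores $1$, the other auxiliary classes score at most $-1$, and main class $k$ scores $t_k/N-1$. When $m\le N/2$, the unsampled bulk points have total probability at least $1/4$. ■

### 4.2 Analysis of Easy-to-hard Orders

We first give each class its own scale, so that every class prepares the direction $\mathbf v$ for the next one.

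**Theorem 11** *Let $q\ge21$ and $\gamma\le10^{-4}$. There is a $\gamma$-separable distribution such that, whenever*
$$6q\ln(30q)\le m\le\gamma^{-q/10},$$
*the following holds with probability at least $9/10$. Every easy-to-hard rule has test error at least $1/4$, while OVR and the hard-to-easy rule have test error zero.*

**Proof** Let $\rho=B/65\ge76$ and $K=\lfloor n/2\rfloor-1\ge q/3$. Take
$$\psi_k(t)=\max\Big\{1-\frac t{2\rho^k},\ \frac12\Big\},\qquad N=\lfloor\rho^K/2\rfloor.$$
The skeleton has $A=3n+4\le3q$ points, so the sample is complete with probability at least $9/10$. Assume that it is. Since $\rho\ge\gamma^{-1/3}$, we also have
$$N/2\ge\gamma^{-q/9}/8\ge\gamma^{-q/10}\ge m.$$

Put $\chi_k=B^2V_k/(4\rho^{2k})$. Solving (5) gives
$$(t_k,F_k)=\begin{cases}\Big(\dfrac{2\rho^k\chi_k}{1+\chi_k},\ \dfrac{B^2}{1+\chi_k}\Big)&\text{if }\chi_k\le1,\\[3mm]\Big(\rho^k,\ \dfrac{B^2}4\big(1+\chi_k^{-1}\big)\Big)&\text{if }\chi_k\ge1.\end{cases} \tag{9}$$
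In particular, $t_k\le\min\{\rho^k,\ B^2V_k/(2\rho^k)\}$.

*Step 1: condition (8) holds in every order.* Fix $k$ and put $Y=B\sqrt{V_k}$. For $j\in S_k$, equations (5) and (9) give
$$t_j\le\min\Big\{\rho^j,\ \frac{Y^2}{2\rho^j},\ 33\sqrt{V_k}\Big\}.$$
Summing geometric series, the indices with $\rho^j\le Y/\rho$ contribute at most $2Y/\rho$ to $\sum_{j\in S_k}t_j$. Those with $\rho^j\ge\rho Y$ contribute at most $Y/\rho$. At most two indices remain. Since $Y/\rho=65\sqrt{V_k}$, the whole sum is at most $261\sqrt{V_k}$. By (6), the left side of (8) is at most $261B\le B^2/16$.

Lemma 9 therefore gives the cost of every class after every prefix.

*Step 2: the greedy order.* The auxiliary classes are the cheapest and come first. For a fixed value of $V_k$, the value $F_k$ in (9) increases strictly with $k$. So the main classes follow in the order $1,\dots,n$.

In this order $\chi_k\ge1$ for all $k$. Indeed, $\chi_1\ge65^2/8$. If $\chi_k\ge1$, then $t_k=\rho^k$, and so $\chi_{k+1}\ge65^2/4100>1$. By (9), $\sum_kF_k\le nB^2/2$.

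*Step 3: all easy-to-hard orders.* The total cost of the auxiliary classes is the same in every order. Hence every order whose $Q'$ is at most the greedy value also satisfies $\sum_kF_k\le nB^2/2$. On the other hand,
$$F_k\ge B^2\psi_k(t_k)^2\ge B^2(1-t_k\rho^{-k}).$$
If $t_k\le\rho^K$ for all $k$, then
$$\frac1{B^2}\sum_kF_k\ge\sum_{k=K+1}^n(1-\rho^{K-k})>n-K-1\ge\frac n2,$$
which is a contradiction. Thus $t_k>\rho^K\ge2N$ for some $k$, and Corollary 10 gives an error of at least $1/4$.

*Step 4: the hard-to-easy order and OVR.* Note that $B\le\rho^2$, and that $\rho^3<2N$ because $K\ge7$.

The hard-to-easy rule takes the main classes in the order $n,\dots,1$. As long as $V_k\le2$, we have $t_k\le B^2\rho^{-k}\le\rho^{4-k}$. Since $\sum_{k\ge4}\rho^{8-2k}<2$, induction shows that $V_k\le2$ and $t_k\le1$ for all $k\ge4$. For $k\le3$ we have $t_k\le\rho^3$. Corollary 10 gives error zero.

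Each OVR classifier is the first classifier of some order. It therefore has $V_k\le1$ and $t_k\le B<2N$. The score comparison in Corollary 10 again gives error zero. ■

### 4.3 Analysis of Arbitrary Orders

To defeat all orders at once, we give every main class the same profile. This profile offers a small reward for each doubling of $t$.

**Theorem 12** *There is an absolute constant $q_0$ with the following property. For all $q\ge q_0$ and $\gamma\le10^{-4}$, there are an integer $K\ge\frac q{1600}\ln(1+\eta)$ and a $\gamma$-separable distribution such that, for every integer $m$ in the nonempty range*
$$K^4\le m\le2^{K/2},$$
*with probability at least $9/10$ all $q!$ orders have test error at least $1/4$.*

**Proof** Let $\eta'=\eta/200$, so that $B^2=10^4q\eta'^2$. Let
$$K=\Big\lfloor\frac{n-1}2\ln(1+\eta')\Big\rfloor.$$
By concavity, $\ln(1+\eta')\ge\frac1{200}\ln(1+\eta)$. Also, $q\ln(1+\eta)\ge q\ln(1+q^{-1/2})\ge\sqrt q/2$. So for large $q$, uniformly in $\gamma$, the integer $K$ satisfies the stated lower bound and $q=O(K^2)$.

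Put $\tau=16/K$ and $\tau_l=\tau(2^l-1)$ for $0\le l\le K$. Give every main class the profile $\psi$ that interpolates the values
$$\psi(\tau_l)=1-\frac{l}{2K}$$
linearly and equals $\frac12$ beyond $\tau_K$. Its slope on $[\tau_l,\tau_{l+1}]$ is $-\epsilon_l$, where $\epsilon_l=2^{-l}/32$. Thus $\psi$ is convex, and its $K+1$ pieces have intercepts in $[\frac12,1]$. Moreover,
$$\frac1{2K(\tau+t)}\le\epsilon_l\le\frac1{K(\tau+t)}\qquad\text{for }t\in[\tau_l,\tau_{l+1}]. \tag{10}$$

Take $N=\lfloor\tau_K/3\rfloor$. The skeleton has $A\le q(K+2)=O(K^3)$ points. For large $q$ we therefore have
$$2A\ln(10A)\le K^4\le2^{K/2}\le N/2.$$
So the sample is complete with probability at least $9/10$. Assume that it is, and fix any order.

*Step 1: the size of each step.* We always have $t_k\le\tau_K$, because $\psi$ is constant beyond $\tau_K$. Call class $k$ *saturated* if $t_k=\tau_K$. Put $\Lambda=B^2/K$. Equations (7) and (10) give
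$$t_k^2\le\Lambda V_k\qquad\text{for every }k. \tag{11}$$
For an unsaturated class they also give $t_k(\tau+t_k)\ge\Lambda V_k/4$. Since $\tau^2<\Lambda/16$ and $V_k\ge\frac12$, this forces $t_k>\tau$. Hence
$$t_k^2\ge\Lambda V_k/8\qquad\text{for unsaturated }k. \tag{12}$$
By (5), each unsaturated class multiplies the running value of $V$ by at least $1+\beta$, where $\beta=\Lambda/8200$.

*Step 2: condition (8).* If $j$ is the $s$-th last unsaturated predecessor of $k$, then $V_j\le(1+\beta)^{-s}V_k$. By (11), the unsaturated predecessors contribute at most
$$\Lambda\sum_{s\ge1}(1+\beta)^{-s/2}=8200\big(1+\sqrt{1+\beta}\big)\le16400+91B$$
to the left side of (8). A saturated predecessor $j$ has $t_j\ge t_k$, so the saturated predecessors contribute at most $\sum_{j\in S_k}t_j^2/V_k\le1025$. The total is below $B^2/16$.

*Step 3: some class is saturated.* Since $K\le q\eta'$, we have $\beta\ge\eta'$. Hence $(1+\beta)^{n-1}\ge e^{2K}\ge4^K$. If no class were saturated, then by (12) the last main class would satisfy
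$$t_k^2\ge\frac\Lambda{16}(1+\beta)^{n-1}>\tau^24^K>\tau_K^2,$$
which is impossible. Thus $t_k=\tau_K>2N$ for some $k$, and Corollary 10 applies. ■

**Proof** (of Theorem 3). The upper bounds follow from Theorem 6 and Corollary 8. The requirement $U\ge q$ holds because $(1+\gamma^{-2})^q\ge2^q$ and $(1+\eta)^q\ge1+\sqrt q$. The lower bounds follow from Theorems 11 and 12, with $m$ the largest integer in each range. ■

**Discussion of the Margin Bound.** Theorem 5 of Liu et al. (2017) has leading term $R^2Q'/m$, up to logarithms, where $R$ is the radius of the support. In our Theorem 11, the original inputs have radius at most one and $Q'\le q\gamma^{-2}$, yet the error stays constant for exponentially large $m$. So for a chain that passes scores, the bound is false if $R$ is the radius of the original inputs.

The radius must instead account for the appended scores, and it then depends on the order. The next proposition shows that, when all scores are included, this cancels the entire gain in $Q'$. Write $Q'_{\mathrm{OVR}}=\sum_kC_k(I)$.

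**Proposition 13** *Let $R$ be the radius of any ball that contains the vectors $\tilde{\mathbf x}_r=(\mathbf x_r,h_1(\mathbf x_r),\dots,h_q(\mathbf x_r))$. In every order,*
$$Q'\ \le\ Q'_{\mathrm{OVR}}\ \le\ \sum_i\|\mathbf w_i\|^2\ \le\ R^2Q'.$$

**Proof** The first inequality holds because $M_{i-1}\succeq I$. The second holds because each $(\mathbf w_i,b_i)$ is feasible for OVR.

For the third, the Sherman–Morrison formula gives $M_{i-1}^{-1}-M_i^{-1}=\mathbf g_i\mathbf g_i^\top/(1+c_i)$. Sum over $i$, multiply by $M_q$, and take traces:
$$\sum_i\|\mathbf w_i\|^2=\sum_i\frac{\mathbf g_i^\top M_q\mathbf g_i}{1+c_i}.$$
With the multipliers of Lemma 4(b), we have $\mathbf g_i^\top M_q\mathbf g_i=\|\sum_r\alpha_ry_r(\zeta_i)\tilde{\mathbf x}_r\|^2$. Since $\sum_r\alpha_ry_r(\zeta_i)=0$, we may subtract the center of the ball from each $\tilde{\mathbf x}_r$. Since $\sum_r\alpha_r=c_i$, the squared norm is then at most $R^2c_i^2$. Finally, $c_i^2/(1+c_i)\le c_i$. ■

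## 5. Hard-to-easy Learning Algorithms

### 5.1 Greedy and Random Algorithms

The hard-to-easy algorithm differs from CCMC-Greedy in one comparison. At each step it trains an SVM for every remaining class and keeps the one with the smallest margin. It therefore trains the same number of SVMs, $q(q+1)/2$. The random rule trains only $q$. By Theorem 3, both are minimax optimal up to the constant in the exponent, even against an exhaustive search that knows the test error of every order.

### 5.2 Damped Scores

Theorem 12 shows that no choice of order restores the guarantee of OVR. Rescaling the scores does restore it. Suppose that every appended score is multiplied by $\gamma/\sqrt q$. The costs are still at most $\gamma^{-2}$, and the Cauchy–Schwarz inequality gives
$$\|\mathbf w_i\|^2\le\gamma^{-2}\Big(1+\frac{\gamma^2}q\sum_{j<i}\|\mathbf w_j\|^2\Big).$$
By induction, $\|\mathbf w_i\|^2\le\gamma^{-2}(1+1/q)^{i-1}\le e\gamma^{-2}$. The proof of Corollary 8 then gives sample complexity $O(q\gamma^{-2}\ln^2(q/\gamma))$ in every order.

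## 6. Conclusion

A chain of linear SVMs that passes scores has the same hypothesis class as OVR and margins that are at least as large. Nevertheless, it can need superpolynomially more examples in every class order. For a fixed small margin, the easy-to-hard order has the largest possible worst-case sample complexity, $e^{\Theta(q)}$. The hard-to-easy and random orders have the smallest possible one, $e^{\Theta(\sqrt q)}$.

Our lower bounds use inputs with at most four nonzero coordinates in a very high dimension. High dimension is necessary, because all the classifiers are affine and VC bounds are polynomial in $q$ and $d$. We have treated hard-margin SVMs with a free intercept. The constants in the exponents, and the corresponding rates for soft-margin SVMs, remain open.

## Appendix A. Proof of Lemma 9

**Proof** (of Lemma 9). We argue by induction along the order. Let $M$ be the identity plus the outer products of the earlier weight vectors. By Lemma 4, it suffices to show that the proposed classifier is feasible and to give its multipliers. If a point occurs several times in the sample, we place its multiplier on one copy.

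*Case 1: an auxiliary class with base point $\mathbf u/2$.* The classifier $4\langle\mathbf u,\mathbf x\rangle-1$ is feasible. Every earlier weight vector is orthogonal to $\mathbf u$, except possibly $-4\mathbf u$. Thus $M^{-1}(4\mathbf u)$ equals $4\mathbf u/17$ if the opposite class came earlier, and $4\mathbf u$ otherwise.

Write this vector as $\alpha\mathbf u/2$. Place multiplier $\alpha$ on $\mathbf u/2$, and $\alpha/2$ on each of the two base points orthogonal to $\mathbf u$. These three constraints are tight, and both equations of Lemma 4(b) hold. The cost is $16/17$ or $16$, respectively.

*Case 2: main class $k$.* Abbreviate $t=t_k$, $\psi=\psi_k(t)$ and $\mu=t/V_k$. For $j\in S_k$, put $a_j=\mu t_j/1025\ge0$. Define
$$\mathbf g=\frac\mu\sigma\tilde{\mathbf v}+32\mathbf e_k+B\psi\,\mathbf f_k-32\sum_{j\in S_k}a_j\mathbf e_j.$$
This vector is orthogonal to the auxiliary weight vectors. For $j\in S_k$, the induction hypothesis gives
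$$\langle\mathbf w^{(j)},\mathbf g\rangle=\mu t_j-1024a_j=a_j.$$
Since $\mu/\sigma+\sum_ja_jt_j=\mu V_k=t$, we obtain
$$\mathbf w:=M\mathbf g=\mathbf g+\sum_{j\in S_k}a_j\mathbf w^{(j)}=t\tilde{\mathbf v}+32\mathbf e_k+B\psi\,\mathbf f_k+\sum_{j\in S_k}a_j\boldsymbol\phi_j.$$
This has the required form, and
$$\mathbf w^\top M^{-1}\mathbf w=\langle\mathbf w,\mathbf g\rangle=t\mu+1024+B^2\psi^2=1024+F_k.$$

*Feasibility.* The function $\langle\mathbf w,\mathbf x\rangle-1$ equals $1$ at $\mathbf z_k$. It equals $-1$ at the other anchors, at the base points, and at the sampled bulk points. At $\mathbf x_{kl}$ it equals
$$-1+16(\theta_{kl}-\epsilon_{kl}t-\psi)\le-1,$$
with equality whenever $\pi_l>0$. At $\mathbf x_{jl}$ with $j\ne k$ it is at most $-1$, because $\mathbf w$ has no $\mathbf e_j$ component and has nonnegative $\mathbf v$ and $\mathbf f_j$ components.

*Multipliers.* Put
$$\Gamma=\frac{B^2\psi}{16},\qquad\bar\theta=\sum_l\pi_l\theta_{kl},\qquad\alpha_*=\frac{4\mu}{\sigma N},$$
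and
$$\alpha'=512+8\Gamma\bar\theta-2\Gamma-2|J|\alpha_*-512\sum_{j\in S_k}a_j.$$
Use the following multipliers, and zero on all other points.

| Point | Label | Multiplier |
|---|---|---|
| $\mathbf z_k$ | $+1$ | $512+8\Gamma\bar\theta$ |
| $\mathbf x_{kl}$ | $-1$ | $\Gamma\pi_l$ |
| $\mathbf z_j$, for $j\in S_k$ | $-1$ | $512a_j$ |
| $\mathbf o_\nu$, for $\nu\in J$ | $-1$ | $\alpha_*$ |
| $-\mathbf p/2$ | $-1$ | $\Gamma+\lvert J\rvert\alpha_*$ |
| each of $\pm\mathbf p'/2$ | $-1$ | $\alpha'/2$ |

They are supported on tight constraints, and their signed sum is zero by the choice of $\alpha'$.

Only the sign of $\alpha'$ needs checking. We have $\bar\theta\ge\frac12$, $\Gamma\ge B^2/32$ and $|J|\alpha_*\le4\mu$. By (6), $\mu\le\sqrt2B$. Condition (8) now gives
$$\alpha'\ge2\Gamma-8\mu-\frac\mu2\sum_{j\in S_k}t_j\ge\frac{B^2}{16}-12B-\frac{B^2}{32}>0.$$

It remains to compute the signed, weighted sum of the points. Its components are as follows.

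- Along $\mathbf e_k$: $32+\frac12\Gamma\bar\theta-\frac12\Gamma\bar\theta=32$.
- Along $\mathbf e_j$, for $j\in S_k$: $-32a_j$.
- Along $\mathbf f_k$: $16\Gamma/B=B\psi$.
- Along $\boldsymbol\xi_\nu$, for $\nu\in J$: $-\alpha_*/2=-2\mu/(\sigma N)$.
- Along $\mathbf v$, by (7): $16\Gamma\sum_l\pi_l\epsilon_{kl}-|J|\alpha_*/N=\mu-\mu(\sigma-1)/\sigma=\mu/\sigma$.

The contributions along $\mathbf p$ and $\mathbf p'$ cancel, and all other components are zero. The sum is therefore $\mathbf g=M^{-1}\mathbf w$. By Lemma 4(b), the pair $(\mathbf w,-1)$ is optimal. ■
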